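# Scalar Gaussian Wiretap Channel: The Support Size of the Secrecy-Capacity-Achieving Distribution Has Order $\mathsf A^{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal input of the scalar Gaussian wiretap channel with amplitude constraint $\mathsf A$ is known to have $O(\mathsf A^2)$ mass points. This work shows that, for every fixed pair of noise variances $\sigma_1^2<\sigma_2^2$, the number of mass points has exact order $(\mathsf A/\sigma_1)^{4/3}$ as $\mathsf A\to\infty$. The asymptotic lower bound has the constant $\frac{3}{4\pi}(\frac{3\pi}{2})^{1/3}$ for every such pair. The constant in the upper bound may depend on $\sigma_2/\sigma_1$ and is not explicit.

## I. Introduction

A legitimate receiver and an eavesdropper observe, respectively,
$$Y_1=X+N_1,\qquad Y_2=X+N_2,$$
where $N_i\sim\mathcal N(0,\sigma_i^2)$ and $X,N_1,N_2$ are independent. We take $0<\sigma_1<\sigma_2<\infty$, since no secrecy is possible when $\sigma_1\ge\sigma_2$. Under the constraint $|X|\le\mathsf A$, the secrecy-capacity equals
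$$C_s=\max_{P_X:\,|X|\le \mathsf A} I(X;Y_1)-I(X;Y_2).$$
Our subject is the number of points in the support of the maximizer $P_{X^\star}$.

*a) Literature Review:* The wiretap model is due to Wyner [1], and its power-constrained Gaussian version was solved in [2]. Under an amplitude constraint, Ozel, Ekrem and Ulukus [3] proved that $P_{X^\star}$ has finite support. Barletta and Dytso [4] obtained
$$|\mathsf{supp}(P_{X^\star})|\le \rho\,\mathsf A^2/\sigma_1^2+O(\log\mathsf A),$$
with $\rho$ depending on $\sigma_2/\sigma_1$, and asked for a lower bound that grows with $\mathsf A$. To our knowledge, this quadratic order, which reappears in [5], has not been improved. Numerical results and the first support transitions are studied in [6], [7].

More is known without an eavesdropper. Smith [8] proved finiteness, and a quadratic bound was obtained in [9] by counting zeros. The exponent $4/3$ was predicted in [10], [11]. Firdaus, Barletta and Dytso [12] proved a lower bound of that order. Li [13] proved that the support size is asymptotic to $\frac{3}{4\pi}(\frac{3\pi}{2})^{1/3}\mathsf A^{4/3}$ at unit noise variance, and reports that Fan, Zou, Gao and Wang obtained the same law; see also [14].

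The proof in [13] uses variation diminishing along two consecutive heat flows. This works because the output density is compared with a constant. In the wiretap problem, the constant is replaced by a function $b$ that depends nonlinearly on the unknown input. As noted in [4], the available zero counts do not cover this case.

Several ideas below come from these works. Weighted forms of the optimality condition appear in [12], [13], and Gaussian-damped band-limited test functions appear in [12]. The half-period phase shift and the cube-root spacing were identified in [13] for the point-to-point channel. Counting zeros through growth estimates follows [4], [9].

*b) Outline and Contributions:* Section II states upper and lower bounds of order $\mathsf A^{4/3}$ for fixed noise variances, together with a bound on the gaps of the support far from $\pm\mathsf A$. Section III contains the proofs, which replace variation diminishing by complex estimates on $b$ and two comparison lemmas. Section IV lists the remaining questions.

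*c) Notation:* The centered Gaussian pdf of *variance* $t$ is $\phi_t$, and $\phi=\phi_1$. We write $z=x+iy$. Positive constants $c,C$ may change from line to line and may depend on $\sigma_2/\sigma_1$. The relation $a\asymp a'$ means $ca'\le a\le Ca'$, and $a\ll a'$ means $a/a'\to0$.

## II. Main Result

We begin by putting the optimality conditions in a convenient form. By scaling, it suffices to treat $\sigma_1=1$.

**Lemma 1.** *Let $\sigma_1=1$, $T=\sigma_2^2$, $\tau=T-1$, $P=P_{X^\star}$ and $\lambda=\frac12\log T-C_s$. Define*
$$f_t=\phi_t*P,\quad v=\log f_T,\quad b=e^{\lambda+\phi_\tau*v},\quad g=\log\frac{f_1}{b},\quad K=\phi*g. \tag{1}$$
*Then $\lambda\ge0$ and, with $I=[-\mathsf A,\mathsf A]$,*
$$K\ge0\ \text{ on } I,\qquad K=0\ \text{ on }\mathsf{supp}(P). \tag{2}$$

*Proof.* By [3] and [4, Lemma 1], the function
$$\Xi(x)=\mathsf D(\phi(\cdot-x)\|f_1)-\mathsf D(\phi_T(\cdot-x)\|f_T)$$
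is at most $C_s$ on $I$, with equality on the support. Expanding the relative entropies gives $K=C_s-\Xi$. Finally, $\lambda=h(Y_2)-h(Y_1)\ge0$. ∎

**Theorem 1.** *Fix $0<\sigma_1<\sigma_2<\infty$. There are constants $C,A_0$, depending only on $\sigma_2/\sigma_1$, such that*
$$|\mathsf{supp}(P_{X^\star})|\le C\,(\mathsf A/\sigma_1)^{4/3}\qquad\text{for }\mathsf A/\sigma_1\ge A_0. \tag{3}$$
*Moreover,*
$$\liminf_{\mathsf A\to\infty}\frac{|\mathsf{supp}(P_{X^\star})|}{(\mathsf A/\sigma_1)^{4/3}}\ge\frac{3}{4\pi}\Big(\frac{3\pi}{2}\Big)^{1/3}\approx0.400. \tag{4}$$
*Finally, for every $\epsilon>0$ there is $d_0=d_0(\epsilon,\sigma_2/\sigma_1)$ such that, whenever $d=(\mathsf A-|x|)/\sigma_1\ge d_0$,*
$$\operatorname{dist}\big(x,\mathsf{supp}(P_{X^\star})\big)\le(1+\epsilon)\,\pi\sigma_1\,(3\pi d/2)^{-1/3}. \tag{5}$$

## III. Proofs of the Main Results

Where $g$ has size $e^{-\omega^2/2}$, the density of mass points turns out to be of order $\omega$. We therefore show that $-\log|g|$ has order $d^{2/3}$ at distance $d$ from the endpoints, in a suitable local sense. The method is to slide barriers until they touch $|g|$ and to show that contact is impossible.

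Translate $I$ to $[0,2\mathsf A]$, with $\mathsf A\ge1$. We also allow $I=[0,\infty)$. A *solution* is a nonzero positive measure $P$ on $I$, of at most exponential growth, together with a number $\lambda\ge0$, for which (1) and (2) hold. Multiplying $P$ by a constant changes neither $g$ nor $K$. Put $d(x)=\operatorname{dist}(x,\mathbb R\setminus I)$.

Limits are taken along sequences in which the solution may vary and $T$ is fixed. We often use
$$|(\phi_t*\nu)(x+iy)|\le e^{y^2/2t}\,(\phi_t*|\nu|)(x). \tag{6}$$

### A. Preliminary estimates

**Lemma 2.** *The following hold uniformly over solutions, for $x\in I$, $x'\in\mathbb R$ and $t\in[1,T]$.*

*(a) $P([x'-1,x'+1])\le Cf_T(x)e^{C|x-x'|}$ and $|\log f_t(x')-v(x)|\le C(1+|x-x'|^2)$. Also, $|K(x+iy)|\le Ce^{y^2/2}$.*

*(b) If $d=d(x)\ge4$, then $\lambda\le Cd^{-2}$ and $|v'(x)|\le Cd^{-1/2}$. Moreover, $f_1\asymp b\asymp f_T\asymp f_T(x)$ on $[x-d/2,x+d/2]$.*

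*(c) $g(x)\to0$ as $d(x)\to\infty$.*

*Proof.* Let $\ell_t=f_t'/f_t$. The heat equation gives
$$K=-\lambda-\int_1^T\phi_t*(\ell_t'+\ell_t^2/2)\,dt.$$
Integrate against $\zeta^2$, where $\zeta$ is Lipschitz with compact support in $I$, and put $\rho_t=\phi_t*\zeta^2$. We have $\rho_t'\ell_t\le\rho_t\ell_t^2/4+\rho_t'^2/\rho_t$ and $\rho_t'^2/\rho_t\le4\phi_t*\zeta'^2$. Since $K\ge0$ on $I$, this yields
$$\lambda\int\zeta^2+\frac14\int_1^T\!\!\int\rho_t\ell_t^2\,dx\,dt\le4\tau\int\zeta'^2. \tag{7}$$

Let $u=\tau^{-1}\int_1^T\log f_t\,dt$. Unit bumps in (7) give $\lambda\le C$ and $|u(x)-u(x')|\le C(1+|x-x'|)$ on $I$. Since $P([x'-1,x'+1])\le Cf_t(x')$ for every $t\in[1,T]$, we get
$$P([x'-1,x'+1])\le Ce^{u(x)+C|x-x'|}.$$
Also $f_t\le\sqrt T f_T$, so $f_T(x)\ge ce^{u(x)}$. Together with the preceding tail bound, this forces $P([x-r,x+r])\ge ce^{u(x)}$ for a fixed $r$. Thus $f_t(x)\asymp e^{u(x)}$, and (a) follows.

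For (b), take $\zeta=1$ within distance $3d/4$ of $x$, decreasing linearly to zero at distance $d$. Then $\lambda\le Cd^{-2}$, and $\int_1^T\!\int\ell_t^2\le C/d$ over the inner interval. Hence $u$ has bounded oscillation there. Moreover, for some $t\le(1+T)/2$,
$$|f_t(x')/f_t(x)-1|\le C\sqrt{|x-x'|/d},\qquad|x-x'|\le3d/4. \tag{8}$$
The identity $f_T'=\phi_{T-t}'*f_t$ now gives the bound on $v'$.

For (c), move $x$ to the origin and normalize $f_T(0)=1$. By (a) and (8), every vague subsequential limit of $P$ has a constant Gaussian convolution. It is therefore a multiple of Lebesgue measure. Dominated convergence gives $g(0)\to0$. ∎

By (a), any sequence of optimal inputs with $\mathsf A\to\infty$, normalized by $f_T(0)=1$, has a subsequence converging to a solution on $[0,\infty)$. The functions $g$ converge locally uniformly on $\mathbb R$, and the functions $K$ converge locally uniformly on $\mathbb C$. Neither limit vanishes identically, because $g(x)\sim-(1-1/T)x^2/2$ as $x\to-\infty$.

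### B. The function $b$ in the complex plane

Where $f_1$ is very close to $b$ on the real line, $b$ varies slowly in a large complex region.

**Lemma 3.** *Let $\mathcal D=\{x_-\le x\le x_+,\ 0\le y\le h(x)\}$, with $h$ affine and positive. Let $V_0$ be harmonic near $\mathcal D$ and satisfy:*

*(i) $V_0\ge y^2/2T$ on the top and on the two vertical sides;*

*(ii) $|\partial_xV_0|<\partial_yV_0$ on $\mathcal D\cap\{V_0\le0\}$.*

*Let $R\to\infty$. Suppose that, after a translation and a normalization, $d\ge cR$ and $f_T\asymp1$ on $[Rx_-,Rx_+]$, and*
$$(\phi_\tau*|f_1-b|)(Rx)\le e^{R^2(V_0(x)+o(1))},\qquad x\in[x_-,x_+]. \tag{9}$$
*Then, for each fixed $\eta>0$, $b'/b=O(1/R)$ on $R\,(\mathcal D\cap\{V_0\le-\eta\})$.*

*Proof.* Put $V(z)=R^2V_0(z/R)$. For $H\ge\eta R^2/2$, let $\mathcal U_H$ be the union of $R\mathcal D\cap\{V\le-H\}$ and its mirror image in $\mathbb R$. By (ii), its vertical sections are intervals $|y|\le Y(x)$. The function $Y$, extended by zero, has Lipschitz constant at most some fixed $s<1$.

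Below, $J$ denotes the part of the base where $V\le-\eta'R^2$, with $0<\eta'<\eta$. At each of finitely many steps we increase $\eta'$ slightly. The new $J$ is then at distance at least $cR$ from the complement of the old one.

*Step 1: smoothing.* Let $\mathcal U=\mathcal U_H$ with $H\ge\eta R^2$, or let $\mathcal U=\emptyset$. Suppose $u$ is analytic near $\mathcal U\cup\mathbb R$, has polynomially bounded derivatives on $\mathbb R$, and satisfies $|u^{(j)}|\le\delta$ on $\mathcal U\cup J$, where $\delta\ge R^{-C}$. Then
$$(\phi_t*u)^{(j+k)}=O(\delta t^{-k/2}),\qquad\tau\le t\le CR^{3/2}, \tag{10}$$
within any bounded distance of $\mathcal U\cup J$.

Indeed, near a point of height $y_0\ge0$, move the path of integration to the graph of $\min(y_0,Y)$. Since $s<1$, the kernel has Gaussian decay on this path, and its $k$th derivative has integral norm $O(t^{-k/2})$. The part at distance $cR$ or more contributes less than any power of $R$.

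*Step 2: a Riccati equation.* Put $\tilde b=\phi_\tau*b$. Suppose that $f_T\ne0$ and $|v'|\le\delta$ on $\mathcal U\cup J$. Here $c/R\le\delta\le CR^{-1/2}$, and $\delta\asymp1/R$ if $\mathcal U\neq\emptyset$. With $\beta=\phi_\tau*v$,
$$\log\tilde b=\lambda+\phi_{2\tau}*v+Q,\qquad Q=\log(\phi_\tau*e^\beta)-\phi_\tau*\beta.$$
Expanding in the increments of $\beta$ along the paths of Step 1 gives $Q=O(\delta^2)$. In particular, $|\tilde b|\asymp1$. Both statements hold within bounded distance of $\mathcal U\cup J$.

Suppose in addition that
$$f_T-\tilde b=O(e^{-cR})\quad\text{within a fixed positive distance of }\mathcal U\cup J. \tag{11}$$
Then $r=v-\phi_{2\tau}*v$ equals $\lambda+Q+O(e^{-cR})$ there. Apply (10) to
$$v=\phi_{2\tau k}*v+\sum_{n=0}^{k-1}\phi_{2\tau n}*r,\qquad k=\lfloor\delta^{-3/2}\rfloor,$$
using Cauchy's estimate for the term $n=0$. This gives $v''=O(\delta k^{-1/2}+\delta^2\log k)=O(\delta^{7/4})$.

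A second expansion now gives $Q=\tau\beta'^2/2+O(\delta^{11/4})$ and $Q'=O(\delta^{11/4})$. Hence $v'''=O(\delta/k+\delta^{11/4}\log k)=O(\delta^{5/2})$. By Taylor's formula, $r=-\tau v''+O(\delta^{5/2})$ and $\beta'=v'+O(\delta^{7/4})$. Therefore
$$v''+v'^2/2+\lambda/\tau=O(\delta^{5/2})\quad\text{on }\mathcal U\cup J. \tag{12}$$
Without the error term, this is the equation of Bickel's $\cos^2$ profile [15].

*Step 3: the real axis.* For $\mathcal U=\emptyset$, condition (11) follows from (6) and (9). Lemma 2 allows us to start with $\delta=CR^{-1/2}$.

If $v''+v'^2/2\le C\delta^{5/2}$ on an interval of radius $cR$, then $|v'|\le C(\delta^{5/4}+1/R)$ at its center. Otherwise $v'$ would blow up on one side. Four iterations give $|v'|\le C_1/R$ on $J$. Enlarge $C_1$ so that $C_1/R\ge\sqrt{2\lambda/\tau}$.

*Step 4: continuation.* Suppose that $f_T\neq0$ and $|v'|\le2C_1/R$ on $\mathcal U_H$, where $H\ge\eta R^2$. This is vacuous for large $H$.

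There is a fixed $c_0\in(0,1)$ with $V\le(1-c_0)(V+H)$ on $R\mathcal D$. By (i), (6) and the maximum principle on $R\mathcal D\setminus\mathcal U_H$,
$$|f_T|\le Ce^{(1-c_0)(V+H)}$$
on that set. The set $\mathcal U_{H-R}$ lies within bounded distance of $\mathcal U_H\cup J$, so $|\tilde b|\asymp1$ on it. Consequently,
$$|f_T-\tilde b|\le Ce^{V+H-c_0R}$$
on its upper boundary. By (9) the same bound holds on its real part, and hence throughout its upper half. Since $|\nabla V|\le CR$, this proves (11), and thus (12).

The exact solutions of $\ell'+\ell^2/2+\lambda/\tau=0$ with real initial data are $-2k\tan k(z-x_1)$, where $2k^2=\lambda/\tau$ and $x_1$ is real. If $\lambda=0$, they are $2/(z-x_1)$ and $0$. All satisfy $|\ell(x+iy)|\le\max(|\ell(x)|,2k)$. Gronwall's inequality on vertical segments therefore gives
$$|v'|\le C_1/R+O(R^{-3/2})\quad\text{on }\mathcal U_H.$$
This strictly improves the assumed bound. By continuity, we can decrease $H$ to $\eta R^2$; no zero of $f_T$ appears, because $v$ stays bounded. Finally, (10) bounds $b'/b=\beta'$. ∎

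### C. Excluding Gaussian decay

This step is an uncertainty argument of Hardy type. We use the standard properties of the indicator $h(\theta)=\limsup_{r\to\infty} r^{-2}\log|F(re^{i\theta})|$ of a function of order two and finite type in a sector [16]. On intervals shorter than $\pi/2$, it lies below the sinusoid $c_1\cos2\theta+c_2\sin2\theta$ that interpolates it at the endpoints. Equivalently, it lies above its supporting sinusoids. It also bounds $F$ uniformly on closed subsectors.

**Lemma 4.** *A solution on $[0,\infty)$ cannot satisfy $g(x)=O(e^{-cx^2})$ as $x\to+\infty$ for any $c>0$.*

*Proof.* Suppose that $Z_0=\inf\{Z>0:g=O(e^{-x^2/2Z})\}$ is finite. Put
$$Z=\max(Z_0,2.2),\qquad\alpha=(Z-1)^{-1/2}<1,\qquad\vartheta=\tfrac12\arctan\alpha,$$
so that $\sin^22\vartheta=1/Z$. By Lemma 2, $f_T$ and $1/f_T$ grow at most polynomially on $[0,\infty)$. Hence
$$\phi_\tau*|f_1-b|\le e^{-x^2/(2(Z+\tau))+o(x^2)}.$$

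*Step 1: a sector for $b$.* Choose $\alpha<\alpha_1<\min(1,\alpha\sqrt T)$ and put $\vartheta_1=\frac12\arctan\alpha_1$. Apply Lemma 3 with top side $y=\alpha_1x$ and
$$V_0=\operatorname{Re}(az^2+\eta z^{2+\epsilon})+\eta,\qquad a=-\frac1{2T(1-i/\alpha_1)}=-i|a|e^{-2i\vartheta_1},$$
where $\epsilon,\eta$ are small. Condition (9) holds because $\alpha_1<\alpha\sqrt T$. On the top side, $\operatorname{Re}(az^2)=y^2/2T$. Thus (i) holds if $x_-$ is small and $x_+$ is large.

To check (ii), write $z=re^{i\theta}$ and $a+\eta r^\epsilon=-i|a_r|e^{-2i\vartheta_r}$, so that $\vartheta_r\le\vartheta_1$. Where $V_0\le0$, the quantity $\eta r^\epsilon$ is bounded and $0\le\theta\le\vartheta_r+O(\epsilon)$. The angle between $\nabla V_0$ and the vertical is then
$$|\theta-2\vartheta_r|+O(\epsilon)\le2\vartheta_1+O(\epsilon)<\pi/4.$$
Taking $\eta$ small, we conclude that $b'/b=O(1/|z|)$ in a sector of half-angle larger than $\vartheta$. In particular, $|b|^{\pm1}\le C(1+|z|)^{2k}$ there for some $k$.

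*Step 2: deconvolution.* Choose $\vartheta_2$ slightly larger than $\vartheta$. Laplace inversion in the variable $z^2$ gives
$$b(z)=\int_\Gamma B(s)e^{-sz^2}ds,\qquad |B(s)|\le C(|s|^{-1}+|s|^{-k-1}),$$
for $|\arg z|\le\vartheta$. Here $\Gamma$ consists of the rays $\arg s=\pm(\pi/2-2\vartheta_2)$, joined by a small arc to the left of $0$.

Let $\Gamma_0=\Gamma\cap\{|s|\le s_0\}$, with $2s_0$ just below $\sin2\vartheta_2$, and let $b_0$ be the integral over $\Gamma_0$. Then $b-b_0$ is $O(e^{-x^2/2Z})$ on the positive axis and $O(e^{-c|z|^2})$ for $|\arg z|\le\vartheta$. Moreover, $b_0=\phi*p$, where
$$p(x)=\int_{\Gamma_0}B(s)(1-2s)^{-1/2}e^{-sx^2/(1-2s)}ds.$$

On the straight parts of $\Gamma_0$, $\operatorname{Re}\frac{s}{1-2ts}\ge c|s|$ for $0\le t\le1$. Take the arc of radius $x^{-2}$ and expand $(1-2ts)^{-1/2}e^{-sx^2/(1-2ts)}$ in $t$. For large $n$, this gives
$$p=\sum_{j<n}\frac{(-1/2)^j}{j!}b^{(2j)}+O(x^{2k-2n})=b\,(1+o(1)),\qquad x\to+\infty.$$

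The function $w=f_1-b_0=\phi*(P-p\,dx)$ has indicator at most $-1/2Z$ at $\theta=0$. By (6), its indicator is at most $1/2Z$ at $\theta=\pm2\vartheta$. It is therefore negative for $|\theta|<\vartheta$. Hence $g$ is analytic and bounded far out in every sector of half-angle less than $\vartheta$.

*Step 3: optimality.* For $s>0$, the identity $\int e^{sx}K\,dP=0$ gives
$$\int e^{sx}Kp\,dx=-e^{s^2/2}\int e^{sx}g(x)w(x+s)\,dx.$$
The exponent $s^2/2+sx-(x_+^2+(x+s)_+^2)/2Z$ is largest at $x=(Z-1)s/2$. For large $x$ we have $K\ge0$ and $p\ge x^{-C}$. It follows that
$$\int e^{sx}|K|\,dx\le e^{Z_1s^2/2+o(s^2)},\qquad Z_1=\tfrac12(Z-1/Z).$$

Let $G(s)=\int_{\mathbb R}e^{sx}g\,dx$ for $\operatorname{Re}s>0$, so that $e^{s^2/2}G(s)$ is the transform of $K$. The indicator $h$ of $G$ is even, and it satisfies
$$2h\le Z\cos^2\theta,\qquad 2h\le Z_1\cos^2\theta-\cos2\theta,\qquad h\le0\ \text{ for }\tfrac\pi2-\vartheta<|\theta|<\tfrac\pi2. \tag{13}$$
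The last bound comes from rotating the path of integration into the sector of Step 2.

If $Z=2.2$, then $Z_1<1$ and $h(0)<0$. By (13), $h<0$ on $[-\pi/4,\pi/4]$. An analytic function with Gaussian decay in a closed quarter-plane vanishes. This contradicts $g\not\equiv0$, so $Z=Z_0$.

Suppose equality holds in the first bound of (13) at some $\theta_0\in[0,\pi/2)$. The supporting sinusoid gives
$$2h(\theta)\ge\operatorname{Re}(\zeta e^{2i\theta})\ \text{ on }[0,\pi/2),\qquad\zeta=Z\cos\theta_0\,e^{-i\theta_0}.$$
The third bound of (13) forces $\theta_0\le\pi/2-2\vartheta$, so $u=\operatorname{Re}\zeta\ge1$. The second, at $\theta=-\arg(1+\zeta)$, then gives
$$Z_1\ge\frac{|1+\zeta|^2}{1+u}=\frac{1+(Z+2)u}{1+u}\ge\frac{Z+3}2,$$
which is false.

Fix $\theta_1\in(\pi/2-\vartheta,\pi/2)$. We have shown that $2h\le Z'\cos^2\theta$ on $|\theta|\le\theta_1$ for some $Z'\in(0,Z)$. For a large fixed $x_1$, the transform of $g1_{[x_1,\infty)}$ differs from $G$ by $O(e^{C|s|})$ when $\operatorname{Re}s\ge1$. It is also $O(e^{x_1\operatorname{Re}s}/|s|)$ for $\theta_1\le|\arg s|<\pi/2$.

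Invert this transform along the segment $\operatorname{Re}s=x/Z'$, $|\arg s|\le\theta_1$, continued outward along the rays $\arg s=\pm\theta_1$. The result is $|g(x)|\le e^{-x^2/2Z'+o(x^2)}$, contradicting the definition of $Z_0$. ∎

### D. Local deconvolution

In this subsection and the next, the point under study is moved to the origin, $f_T(0)=1$, and $\omega\to\infty$. A term is *negligible* if it is $O(e^{-C\omega^2})$ for every $C$. Define
$$D_{\Omega,M}(u)=e^{-u^2/2M}\frac{\sin\Omega u}{\pi u},\qquad F^\flat(x)=\int_{-4\omega}^{4\omega}F(x+iu)\phi(u)\,du.$$
The operation $\flat$ is a truncated inverse of convolution with $\phi$. Indeed,
$$\int_{-\Omega}^{\Omega}\phi(x+iu)\phi(u)\,du=D_{\Omega,1}(x). \tag{14}$$

Splitting the sine into exponentials and shifting the paths by $\pm Y$ gives, by the residue theorem,
$$|D_{\Omega,M}*F(z)-F(z)|\le Ce^{Y^2/2M-\Omega Y}\sup|F|+\text{negligible}. \tag{15}$$
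Here $M$ is fixed, $Y\ge1$, and $Y,\Omega,|y|=O(\omega)$. The function $F$ has at most exponential growth on $\mathbb R$. It is analytic and of size $e^{O(\omega^2)}$ on a rectangle $|\operatorname{Re}\zeta-x|\le L'$, $|\operatorname{Im}\zeta|\le|y|+Y$ with $L'\gg\omega$, over which the supremum is taken.

For $M>1$ and $M'=M/(M-1)$, we also have
$$e^{i\xi u-u^2/2M}=(\phi*k_\xi)(u),\qquad k_\xi(u)=\sqrt{M'}\,e^{-\frac{u^2}{2(M-1)}+iM'\xi u+M'\xi^2/2}. \tag{16}$$

**Lemma 5.** *Suppose that $\omega\ll L\le\omega^2$, $d(0)\ge2L$, and $|g|\le e^{-(1-o(1))\omega^2/2}$ on $[-L,L]$.*

*(a) For $|x|\le L/2$ and $|y|\le\omega/2$, we have $|b|\asymp1$ and $b'=O(1/\omega)$. There is a function $p$, supported on $[-L/2,L/2]$, with $p=b(1+o(1))$ and $p'=O(1/\omega)$ there, such that $w=\phi*(P-p\,dx)$ satisfies*
$$|w-(f_1-b)|\le e^{-(1+c)\omega^2/2+\omega|y|},\qquad|x|\le L/3,\ |y|\le\omega/2. \tag{17}$$

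*(b) Let $J\subset[-L/3,L/3]$ be an interval, and let $F$ be analytic for $x\in J$, $|y|\le4\omega$. Suppose $|F|\le e^{y^2/2+o(\omega^2)}$ there, and $|F|\le e^{y^2/2-5\omega^2}$ when $x$ is within $10\omega$ of an end of $J$. Then*
$$\int_JF\,dP=\int_JFp\,dx+\int_JF^\flat w\,dx+O(e^{-3\omega^2}). \tag{18}$$

*Proof.* (a) Apply Lemma 3 with $R=\omega$, centered at any point of $[-2L/3,2L/3]$. Use
$$V_0=y/\sqrt T-\tfrac12+\eta(x^2-y^2+T)\quad\text{on }|x|\le\eta^{-1/2},\ 0\le y\le\sqrt T.$$
The hypotheses hold for small $\eta$. Since $T>1$, the bounds on $b$ follow for $|y|\le y_0\omega$, with a fixed $y_0\in(1/2,1)$.

Put $k=\frac1{2\pi}\int_{-\omega}^\omega k_\xi\,d\xi$, and let $p=k*b$ on $[-L/2,L/2]$. For large fixed $M$,
$$|k_\xi(u+iy_0\xi)|\le Ce^{-u^2/2M-c\xi^2}.$$
Shifting the path separately for each $\xi$ shows that $(k*(b-b(x)))(x)$ and $k*b'$ are $O(1/\omega)$. Also $\int k=1+o(1)$. This proves the assertions on $p$. Since $\phi*k=D_{\omega,M}$, estimate (17) follows from (15) with $Y=y_0\omega-|y|$ and $M$ large.

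(b) We have $\int_JF^\flat w=\int\phi*(1_JF^\flat)\,(dP-p\,dx)$. In the convolution, move the segment $J+iu$ back to $J$. By (14), the result is $D_{4\omega,1}*(1_JF)$, plus end terms of size $e^{-5\omega^2+o(\omega^2)}$.

At points more than $5\omega$ inside $J$, the residue computation with $Y=2\omega$ shows that this equals $F+O(e^{-4\omega^2+o(\omega^2)})$. Elsewhere, both it and $1_JF$ are that small. All errors have Gaussian tails outside $J$, so Lemma 2(a) gives (18). ∎

Our reference functions are
$$E_t(z)=(1+i\alpha t)^{-1/2}\exp\Big(-\frac{t\omega^2+2i\omega z+i\alpha z^2}{2(1+i\alpha t)}\Big).$$
They satisfy $\phi*E_t=E_{t+1}$. For small real $\alpha$, direct computation gives
$$|E_t(x)|\asymp e^{-\frac{t(\omega+\alpha x)^2}{2(1+\alpha^2t^2)}}\quad(t=1,2),\qquad|E_1(z)|\asymp e^{y^2/2}\ \text{ on }y=\omega+\alpha x. \tag{19}$$
We also use the harmonic polynomial
$$q(x,y)=\frac y\omega\Big(x^2+\frac{\omega^2-y^2}3\Big),$$
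for which $q(x,\omega)=x^2$ and $q(x,2\omega)=2x^2-2\omega^2$.

**Lemma 6.** *Let $1/\omega\le\epsilon\to0$, $L=\omega\log^2(1/\epsilon)$, and $\epsilon^{5/2}\omega^2+\log\omega\le m\ll\omega^2$. Let $|\alpha|\le\epsilon$ and $|\kappa|\le\epsilon^2$, and suppose that*
$$S(x)=\frac{(\omega+\alpha x)^2}{1+\alpha^2}+\kappa x^2$$
*is convex. Assume $d(0)\ge2L$ and $|g|\le e^{m-S/2}$ on $[-L,L]$. Then $g$ continues analytically, with*
$$|g(z)|\le e^{-\omega^2/2+\omega|y|+o(\omega^2)},\qquad|x|\le L/4,\ |y|\le0.45\omega. \tag{20}$$
*Moreover, with $\gamma=(\kappa+\frac52\alpha^2)\omega^2$, for $|x|\le\omega$ and $0\le y\le1.4\omega$,*
$$\log\Big|\frac{K}{E_2}\Big|\le O(m)-\frac\kappa2q(x,2\omega-y)-\gamma\Big(1-\frac y{1.4\omega}\Big). \tag{21}$$

*Proof.* Terms of size $\epsilon^3\omega^2(L/\omega)^C$ are $O(m)$. We use the maximum principle on regions of height $O(\omega)$ and length comparable to $L$. A bound $C\omega^2$ on the short sides contributes only $C\omega^2e^{-cL/\omega}=O(m)$ at distance $cL$ from them. This follows by comparison with $\operatorname{Re}\cosh(z/2\omega)$.

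Take $p,w$ from Lemma 5. The subharmonic function $\log|w/E_1|+\frac\kappa2q(x,\omega-y)$ is at most $O(m)$ on the real axis, by (17). It is also at most $O(m)$ on the line $y=\omega+\alpha x$, by (6) and (19). The same bound therefore holds between these lines. By (17),
$$|g|\le|E_1|\,e^{O(m)-\kappa q(x,\omega-y)/2},\qquad|x|\le L/4,\ 0\le y\le0.45\omega,$$
which implies (20).

Let $y=1.4\omega$ and $|x|\le L/5$. The critical point of $\zeta\mapsto\phi(z-\zeta)E_1(\zeta)$ is $z-i\omega+O(\epsilon L)$. In $K=\phi*g$, move the part of the path within $L/30$ of $x$ to the horizontal line through this point. The remaining parts are negligible. The Gaussian integral gives (21) on this top side.

For the bottom side, fix $|x_1|\le L/5$ and put $a=S'(x_1)$. Apply (18) on $|x-x_1|\le L/10$ to
$$F(z)=K(z)\exp\Big(a(z-x_1)-m\cosh\frac{z-x_1}{4\omega}\Big).$$
By (2), $\int F\,dP=0$ and $Fp\ge0$. By (6), $|F^\flat|\le C\omega e^{a(x-x_1)}\,\phi*|g|$. Bounding $S$ below by its tangent at $x_1$ gives
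$$\int_{|x-x_1|\le1/\omega}K\,dx\le e^{O(m)-S(x_1)+a^2/8}.$$

Since $K$ is bounded on the unit disk about $x_1$, it differs negligibly on this interval from its Taylor polynomial of degree $n=\lceil\omega^2\rceil$. The supremum of such a polynomial is at most $Cn^2$ times its mean absolute value. Hence $K(x_1)$ obeys the same bound as the integral.

Now $a^2/8=\alpha^2\omega^2/2+O(m)$, so (19) yields
$$\log|K/E_2|(x_1)\le O(m)-\kappa x_1^2-\tfrac52\alpha^2\omega^2.$$
This is (21) at $y=0$. The maximum principle completes the proof. ∎

We record two consequences, for $j=0,1$. First, (14), (15) and (20) give
$$g^{(j)}(0)=(K^{(j)})^\flat(0)+O(e^{-\omega^2}). \tag{22}$$
Second, for $0\le u\le5\omega$,
$$|K^{(j)}(iu)|\phi(u)\le\exp\Big(-\frac{\omega^2}2-c(u-\omega)^2+O(m+\epsilon^2\omega^2)\Big). \tag{23}$$
For $u\le1.3\omega$, this follows from (21) and Cauchy's estimate on a disk of radius $1/\omega$. For larger $u$, move the path in $\phi*g$ to height $0.4\omega$. By (20), the resulting exponent is at most $-0.54\omega^2+o(\omega^2)$.

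### E. Two comparison lemmas

The first lemma excludes contact with a convex barrier whose slope or curvature is appreciable, but not too large.

**Lemma 7.** *Let $S$ be a convex polynomial of degree at most two. Put*
$$\Gamma=S'(0)^2+S(0)S''(0),\qquad L=\sqrt{S(0)}\,\log^2\big(S(0)/\Gamma\big).$$
*There is no sequence for which $S(0)\to\infty$, $\log S(0)\ll\Gamma\ll S(0)$, $d(0)\ge2L$, and $|g|\le e^{-S/2}$ on $[-L,L]$ with equality at $0$.*

*Proof.* Write $S$ in the form used in Lemma 6. That lemma applies with $\epsilon^2=\Gamma/S(0)$ and $m=\epsilon^{5/2}\omega^2+\log\omega\ll\Gamma$. Convexity gives $\gamma\asymp\Gamma$. By (22) and (23),
$$g(0)=2\operatorname{Re}\int_{0.9\omega}^{1.1\omega}K(iu)\phi(u)\,du+o(e^{-S(0)/2}).$$

Move the segment horizontally, by $O(\epsilon\omega)$, to pass through the critical point $z_0=i\omega/(1+i\alpha)$ of $E_2(z)e^{z^2/2}$. The connecting pieces contribute $o(e^{-S(0)/2})$. On the new segment,
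$$|E_2(z)e^{z^2/2}|\le Ce^{-S(0)/2-|z-z_0|^2/3}.$$
The right side of (21) equals $-2\gamma/7+O(m)$ at $z_0$, and its explicit terms have gradient $O(\epsilon^2\omega)$. Hence
$$|g(0)|e^{S(0)/2}\le e^{-2\gamma/7+O(m)}+o(1)\to0,$$
a contradiction. ∎

The second lemma treats barriers for which $S'\sqrt S$ equals a constant $\theta$. This constant acts as a phase shift, and contact is possible only near odd multiples of $\pi$.

**Lemma 8.** *Fix $\delta>0$. Let $|\theta|\le\omega^{1.01}$, $\operatorname{dist}(\theta,\pi+2\pi\mathbb Z)\ge\delta$, $d(0)\ge2\omega^{1.2}$, and*
$$S(x)=(\omega^3+3\theta x/2)^{2/3}.$$
*For $\omega\ge\omega_0(\delta,T)$, it is impossible that both $|g|\le2e^{-S/2}$ on $|x|\le\omega^{1.2}$ and $|g(0)|\ge e^{-\omega^2/2}$.*

*Proof.* Suppose both hold along a sequence with $\omega\to\infty$. For $|z|\le2\omega^{1.2}$,
$$S=\omega^2(1+O(\omega^{-0.79})),\quad S'=O(\omega^{0.01}),\quad S''=O(\omega^{-1.98}),\quad S'''=O(\omega^{-3.97}).$$
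Choose $|\beta|\le(\pi-\delta)/2$ with $2\beta\equiv\theta \pmod{2\pi}$, and define
$$m=\omega^{0.03},\quad\Pi(z)=\cosh(z/\omega^{1.1}),\quad\psi=S-\Pi,\quad F=e^\psi\Big(K\cos\beta+\frac{K'}\omega\sin\beta\Big).$$
Let $J=\{\Pi\le20\omega^2\}$ and $J_0=\{\Pi\le m\}$, both real intervals.

*Step 1: optimality.* Both $K$ and $K'$ vanish at interior support points, so $\int_JF\,dP=0$. Take $p,w$ from Lemma 5 with $L=\omega^{1.2}$. On $J$ we have $(e^\psi p)'=o(\omega)e^\psi p$. Integrating by parts and using $K\ge0$ and $\cos\beta\ge c$, we get $\int_JFp\ge-o(1)$.

Thus (18), applied to $e^{-\omega^2}F$, gives $\int_JF^\flat w\le o(1)$. By (6), $|F^\flat w|\le e^{O(\omega^{0.02})-\Pi/2}$. The part outside $J_0$ is therefore $o(1)$, and
$$\int_{J_0}F^\flat w\,dx\le o(1). \tag{24}$$

*Step 2: a slowly varying amplitude.* Fix $x\in J_0$. Apply Lemma 6, centered at $x$, with $\kappa=0$, $\epsilon=\omega^{-0.99}$ and the present $m$. Choose its parameters so that its quadratic matches $S$ to first order at $x$. At a point $\zeta$, the mismatch is $O(\omega^{-1.98}(\zeta-x)^2)$, which is $o(m)$ on the required window.

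For the corresponding functions $E_t$, put
$$\mu=-\frac{E_1'(x)}{E_1(x)}=\frac{S'(x)}2+i\sqrt{S(x)}+O(\omega^{-0.98}),\qquad z_x=x+\mu,\qquad B=\frac K{E_2}.$$
By (21), $|B|\le e^{O(m)}$ on $|z-z_x|\le0.3\omega$.

The points $z=\zeta-E_1'(\zeta)/E_1(\zeta)$, with $\zeta$ real, form a line through $z_x$. At such a point, $\phi(z-\cdot)E_1(\cdot)$ is a Gaussian with a real critical point. Its absolute integral is therefore comparable to $|E_2(z)|$. The bound on $g$ and the mismatch estimate give $|B|\le C$ on this line, within distance $\omega/m$ of $z_x$.

The two-constants theorem on the two half-disks now gives $|B|\le C$ for $|z-z_x|\le\omega/m^2$. Consequently,
$$B=O(1),\quad B'=O(\omega^{-0.94})\qquad\text{for }|z-z_x|\le\omega^{0.94}/2. \tag{25}$$

*Step 3: evaluation of $F^\flat$.* The value $F^\flat(x)$ is twice the real part of the integral over $u>0$. By (23), restricting to $|u-\sqrt{S(x)}|\le\omega^{0.1}$ changes it by at most $e^{\psi-S/2-c\omega^{0.2}}$. For $|z-z_x|\le2\omega^{0.1}$,
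$$\psi(z)=\psi(x)+\psi'(x)(z-x)+n(x)+O(\omega^{-1/4}),\qquad n=-\psi''S/2,$$
$$E_2(z)=E_2(z_x)e^{-\mu(z-z_x)}(1+O(\omega^{-1/4})).$$
By (25), we may also replace $B$ by $B(z_x)$ and $K'/\omega$ by $-iK$, with errors of the same order.

Move the segment horizontally, by $O(\omega^{0.01})$, through $z_x-\psi'(x)$, where the Gaussian factor does not oscillate. Its integral is
$$K(z_x)\,e^{\mu^2/2}\,e^{\mu\psi'-\psi'^2/2},\qquad\text{and}\qquad\mu\psi'-\psi'^2/2=i\psi'\sqrt S+O(\omega^{-1/4}).$$
Put $\Lambda(x)=K(z_x)e^{\mu^2/2}=O(e^{-S/2})$ and $\vartheta=\psi'\sqrt S-\beta$. The same computation without the weight applies to (22). Up to errors $O(\omega^{-1/4}e^{-S/2})$, we obtain
$$g=2\operatorname{Re}\Lambda,\qquad g'/\omega=2\operatorname{Im}\Lambda,\qquad e^{-\psi-n}F^\flat=2\operatorname{Re}(\Lambda e^{i\vartheta}).$$
Therefore
$$F^\flat=e^{\psi+n}\Big(g\cos\vartheta-\frac{g'}\omega\sin\vartheta+O(\omega^{-1/4}e^{-S/2})\Big)\quad\text{on }J_0. \tag{26}$$

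*Step 4: positivity.* On $J_0$ we have $\vartheta\equiv\beta+o(1)\pmod{2\pi}$, so $\cos\vartheta\ge c$. Also $n=n(0)+o(1)$ with $n(0)\ge0$, and $w=bg+O(e^{-c\omega^2-S/2})$.

Multiply (26) by $w$ and integrate the term $gg'=(g^2)'/2$ by parts. Since $\psi'=o(\omega)$, this term is absorbed by the one containing $g^2$. Since $\int e^{-\Pi}=O(\omega^{1.1})$, we get
$$\int_{J_0}F^\flat w\ge e^{n(0)}\Big(c\int_{J_0}e^\psi g^2-C\omega^{0.85}\Big).$$

Finally, use the functions $E_t,B$ attached to the origin. For $|x|\le\omega^{0.9}$, the point $z_x$ is within $o(1)$ of the critical point of $E_2(z)e^{(z-x)^2/2}$. By (25), $\Lambda(x)=(B(z_0)+o(1))E_1(x)$. The lower bound on $|g(0)|$ gives $|B(z_0)|\ge c$.

On this interval, $|E_1|\asymp e^{-S/2}$ and $(\arg E_1)'\sim-\omega$. Hence $\int_{J_0}e^\psi g^2\ge c\omega^{0.9}$. This contradicts (24). ∎

### F. Proof of the bounds in (4) and (5)

Put $W=-2\log|g|$, with values in $(-\infty,\infty]$. We first show that, uniformly over solutions,
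$$W(x)\ge(1-o(1))\,(3\pi d(x)/2)^{2/3}\qquad\text{as }d(x)\to\infty. \tag{27}$$

Fix a small $\epsilon>0$ and let $d=d(x)$. On $|x'-x|\le(1-\epsilon)d$, consider the barriers
$$S_s(x')=\Big(\tfrac{3\pi}2(1-\epsilon)\big(s-\sqrt{(x'-x)^2+\epsilon^2d^2}\big)_+\Big)^{2/3},\qquad0\le s\le(1-\epsilon)d.$$
By Lemma 2(c), $W\to\infty$ uniformly on this interval.

Suppose that, as $s$ increases, $S_s$ first touches $W$ at a point $x_0$. Then $\omega^2=W(x_0)\to\infty$ and $\omega^3\le Cd$. Where $S_s>0$, the second derivative of $S_s^{3/2}$ is $O(1/d)$. Thus, within $\omega^{1.2}$ of $x_0$, the barrier differs by $o(1)$ from the function in Lemma 8, with $|\theta|\le(1-\epsilon)\pi$. That lemma excludes contact. Letting $\epsilon\to0$ proves (27).

Now center at $x$ and put $\omega=(3\pi d/2)^{1/3}$. By (27), Lemma 5 applies with $L=\omega^{1.2}$. Use the classical Ingham-type function
$$h_0(u)=\frac{\big((1+\epsilon)^2\pi^2-u^2\big)\cos^2(u/2)}{(u^2-\pi^2)^2}.$$
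It is integrable, has spectrum in $[-1,1]$, and is nonpositive for $|u|\ge(1+\epsilon)\pi$. Its integral is positive, because $\int\cos^2(u/2)/(\pi^2-u^2)\,du=0$.

Put $\Omega=(1-\epsilon)\omega$ and $h(u)=h_0(\Omega u)e^{-u^2/2M}$. For large fixed $M$, (16) gives $h=\phi*\tilde h$, where $|\tilde h(u)|\le Ce^{(1-\epsilon)\omega^2/2-u^2/2M}$. Hence
$$\int h\,dP=\int hp+\int\tilde hw=\frac{p(0)+o(1)}{\Omega}\int h_0+O(e^{-c\omega^2})>0.$$
There is therefore a support point within $(1+\epsilon)\pi/\Omega$ of $x$. After renaming $\epsilon$, this is (5).

By (5), a gap at distance $d$ from the nearer endpoint has length at most $(2\pi+o(1))(3\pi d/2)^{-1/3}$. Summing over the gaps gives
$$|\mathsf{supp}(P_{X^\star})|\ge\frac{1-o(1)}{\pi}\int_0^{\mathsf A}\Big(\frac{3\pi u}2\Big)^{1/3}du,$$
which is (4). ∎

### G. From lower bounds on $|g|$ to zeros of $K$: Proof of the bound in (3)

Suppose that $|\mathsf{supp}(P_{X^\star})|/\mathsf A^{4/3}\to\infty$ along a sequence with $\mathsf A\to\infty$. After a reflection, at least half of the mass points lie in $[0,\mathsf A]$. Pass to a subsequence converging to a half-line solution, and denote its function $W$ by $W_\infty$. Constants below may depend on this limit, but not on $\mathsf A$.

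*Step 1: $W_\infty(x)<x^{1.002}$ for arbitrarily large $x$.*

Otherwise, $W_\infty(x)-ax$ attains its minimum over $[0,\infty)$ at some point $x_a$, for each $a>0$. As $a\to\infty$, both $x_a$ and $\omega_a^2=W_\infty(x_a)$ tend to infinity, and
$$x_a^{1.002}\le\omega_a^2\le ax_a+C.$$
In particular, $\log\omega_a=O(\log a)$.

The convex function $H(a)=\sup_{x\ge0}(ax-W_\infty(x))$ satisfies $(H(a)/a)'=\omega_a^2/a^2$ almost everywhere. If this stayed bounded, we would have $H(a)\le Ca^2$. That would give $W_\infty(x)\ge cx^2$ for large $x$, contrary to Lemma 4.

Hence $a\ll\omega_a$ along a sequence. The affine function $\omega_a^2+a(x-x_a)$ then contradicts Lemma 7, with $\Gamma=a^2$. The window fits because $\omega_a\log^2(\omega_a^2/a^2)\ll\omega_a^2/a\le x_a+1$.

*Step 2: there are $X_1,C_1$ such that, for large $\mathsf A$ in the sequence,*
$$\min_{[\bar x-\sqrt{\bar x},\,\bar x]}W\le C_1\bar x^{2/3}\qquad\text{for }X_1\le\bar x\le3\mathsf A/2. \tag{28}$$

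Fix $X\ge2$ so large that, by Lemma 2(c), $W$ exceeds a large constant on $[X,3\mathsf A/2]$. Put
$$W^-(x)=\min_{[x,\bar x]}W,\qquad r_k=2^{-1.004k}\,W^-(2^kX).$$
Then $r_0\ge1$. By Step 1 and convergence, $r_{k_0}<1$ for a fixed $k_0$, once $X_1$ and $\mathsf A$ are large. Choose $k<k_0$ with $r_{k+1}<1\le r_k$. With $x_1=2^kX$ and $U=W^-(2x_1)$, we have
$$U\le4W^-(x_1),\qquad U\le x_1^{1.004}.$$

Let $\theta$ be the least positive multiple of $2\pi$ with $(3\theta x_1/2)^{2/3}>U$. Then $\theta\le2\pi+U^{0.504}$, and $\theta$ is bounded independently of $\bar x$ and $\mathsf A$.

On $[x_1,\bar x]$, slide the barrier $(3\theta(x-s)_+/2)^{2/3}$ from $s=\bar x$ down to $s=x_1$. By the choice of $\theta$, it touches $W$ for the first time at some point $x_0$. There $\omega^2=W(x_0)\ge U/4$. Since $\omega$ is large, $\theta\le\omega^{1.01}$. Also,
$$x_0-s=\frac{2\omega^3}{3\theta}\ge2\omega^{1.2},\qquad\omega^{1.2}\le(3\theta\bar x/2)^{0.4}\le\sqrt{\bar x}.$$
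Lemma 8 therefore rules out $x_0\le\bar x-\sqrt{\bar x}$. Since $W(x_0)\le(3\theta\bar x/2)^{2/3}$, this proves (28).

*Step 3: shorter intervals.* Let $X_2\le\bar x\le\mathsf A$, with $X_2$ large, and put $r=\bar x^{1/3}$. We claim that there is a point $x_0$ with
$$|x_0-\bar x|\le Cr,\qquad W(x_0)\le C_2r^2. \tag{29}$$

Let $x_0$ minimize $W-\Phi$ on $[\bar x-4\sqrt{\bar x},\bar x-r]$, where
$$\Phi(x)=(C_1+1)\sqrt r\,x+\frac{r^3}{\bar x-x}.$$
By (28), some point of $[\bar x-2\sqrt{\bar x},\bar x-\sqrt{\bar x}]$ has $W\le C_1r^2$. Comparison with this point gives $W(x_0)\le C_2r^2$. Since $W>0$, it also gives $x_0\ge\bar x-3\sqrt{\bar x}$. By (27), $W(x_0)\asymp r^2$.

Put $t=(\bar x-x_0)/r$. If $t\ge2$, then for $|x-x_0|\le tr/3$,
$$W(x)\ge W(x_0)+\Phi'(x_0)(x-x_0)+\frac{(x-x_0)^2}{4t^3}.$$
For this quadratic, $\Gamma\asymp r+r^2t^{-3}$, and the window in Lemma 7 has length $O(r\log^2t)$. If $t\to\infty$ along a sequence, then $r\to\infty$ as well, and all hypotheses of that lemma hold. Hence $t$ is bounded, which proves (29).

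*Step 4: counting.* By (27), Lemma 6 applies at $x_0$ with $\omega=r$, $\alpha=\kappa=0$, $\epsilon=1/r$ and $m=2\log r$. Thus $g$ is analytic and bounded for $|x-x_0|\le\frac14r\log^2r$ and $|y|\le0.4r$. By (14) and (15), for a large constant $C_3$,
$$g(x_0)=\int_{-C_3r}^{C_3r}K(x_0+iu)\phi(u)\,du+O(e^{-C_2r^2}).$$
It follows from (29) that $|K(z_1)|\ge\frac12e^{-C_2r^2/2}$ at some point $z_1$ with $|z_1-\bar x|\le Cr$.

By Lemma 2(a), $|K|\le e^{Cr^2}$ on every disk of radius $O(r)$ about $z_1$. Jensen's formula now shows that $K$ has $O(r^2)$ zeros in $[\bar x-r,\bar x]$.

Cover $[X_2,\mathsf A]$ by consecutive intervals of this form. Their total length is $O(\mathsf A)$, and each has $O(\mathsf A^{1/3})$ zeros per unit length. On $[0,X_2]$ the number of zeros stays bounded by Hurwitz's theorem, since $K$ converges to a nonzero entire function.

By (2), $[0,\mathsf A]$ therefore contains $O(\mathsf A^{4/3})$ mass points. This contradicts the choice of the sequence and proves (3). ∎

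## IV. Conclusion

For all fixed $\sigma_1<\sigma_2$, the secrecy-capacity-achieving distribution has $\Theta((\mathsf A/\sigma_1)^{4/3})$ mass points as $\mathsf A\to\infty$. This lowers the exponent in [4] from $2$ to its optimal value, and supplies the growing lower bound requested there.

Two questions remain. First, the constant in (4) equals the exact point-to-point constant of [13], but we have not shown that it is the limit for the wiretap channel. The obstacle is that Lemma 8 permits every odd multiple of $\pi$, and we do not exclude the phases $3\pi,5\pi,\dots$. Second, the constant in (3) comes from a compactness argument. An explicit value, or a bound uniform as $\sigma_2/\sigma_1$ tends to $1$ or to $\infty$, would require quantitative information near the endpoints.
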